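# Two-Layer ReLU Networks Fit Orthogonal Data at Rate $1/\sqrt n$ Once Their Width Exceeds $2\log_2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer ReLU network of logarithmic width is known to interpolate $n$ orthogonal inputs, but its speed has remained undetermined. Dana, Pillaud-Vivien and Bach (2025) proved an exponential rate of at least order $1/n$, and conjectured that the true rate under random initialization is of order $1/\sqrt n$. We prove this conjecture for large $n$, provided each label sign that occurs does so with positive frequency. The result holds at every width $m\ge(2+\varepsilon)\log_2 n$, and interpolation fails when $m\le(2-\varepsilon)\log_2 n$. For initializations with a density, we also compute the leading constant when $m/\log n\to\infty$, and show that it depends on the width when $m$ is of order $\log n$. Finally, we locate the times at which the loss drops, and show that the squared norm of the learned interpolator is asymptotically $\sqrt2$ times the minimal one. The proofs reduce the dynamics to a weighted coupon collector problem on the initial activation patterns.

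## 1 Introduction

Most convergence guarantees for neural networks concern either a lazy regime, in which the features hardly move (Du et al., 2019; Chizat et al., 2019), or a limit of infinite width (Chizat and Bach, 2018). Much less is known about narrow networks whose weights travel far from their initialization. Even when they provably converge, it is usually unclear how much this movement accelerates training.

Orthogonal inputs provide a setting where the question is precise. Dana et al. (2025) showed that order $\log n$ neurons suffice to fit $n$ such inputs, with a loss that decays at least as fast as $e^{-ct/n}$. The order $1/n$ is also that of the curvature at initialization, so this bound reflects no gain from feature learning. They constructed special initializations that realize every order between $1/n$ and $1/\sqrt n$. On the basis of experiments, they conjectured that a random initialization attains the fastest one with high probability (their Conjecture 1).

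The difficulty is that the rate is set by the slowest data point. By the end of training, the output weights have grown by a factor polynomial in $n$. If a few neurons captured most of this growth, the points on which they are inactive would be fitted slowly. One therefore has to compare all neurons over a diverging time horizon, and to control every data point.

Our starting point is an idea that Boursier et al. (2026) used to study the global minima of the loss with weight decay. On orthogonal data, the activations available to a neuron are decided at initialization, so questions about the end of training become coupon collector problems. They ask whether certain patterns have been drawn at all. We ask what share of the network's final mass has drawn each data point, and show that these shares determine the rate.

**Contributions.** The setting is given in Section 3. In Section 4 we prove the conjectured rate at all widths above a sharp threshold, and locate the drops of the loss. In Section 5 we compute the leading constant. In Section 6 we determine the norm of the limit. The appendix contains complete proofs.

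## 2 Related work

**Dynamics on orthogonal data.** The closest work is that of Dana et al. (2025). Their Theorem 1 and Proposition 1 place the rate between the orders $1/n$ and $\sqrt{m/n}$, and their lower bound also covers weakly correlated inputs. They prove an abrupt drop of the loss for an initialization in which neurons are active on disjoint groups of points. The early extinction of activations of the wrong sign, which we reprove in the form we need, also appears in their work.

Boursier et al. (2022) described the flow from a vanishing initialization at exponential width, where it approaches an interpolator of minimal norm. Town et al. (2026) treated vanishing initializations at mild widths, where learning is incremental, and bounded the norm of the limit. The conjecture concerns an initialization of fixed scale, for which we show that neurons of the same sign grow together.

**Activation patterns as coupons.** Karhadkar et al. (2024) used the coupon collector problem to count favorable activation regions for univariate data. Boursier et al. (2026) developed this approach for the regularized loss, and applied it to gradient flow on orthogonal data in their Theorem 3. Dana et al. (2025) use a union bound to give every point one suitable neuron. These arguments record whether a coupon is present, whereas the rate depends on its multiplicity, counted with weights produced by the dynamics.

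## 3 Setting

We follow the normalization of Dana et al. (2025). For $\theta=(a_i,w_i)_{i\in[m]}\in(\mathbb R\times\mathbb R^d)^m$ and $\sigma(z)=\max(z,0)$, let
$$
f_\theta(x)=\frac1m\sum_{i=1}^m a_i\sigma(w_i^\top x),\qquad r_k=y_k-f_\theta(x_k),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n r_k^2 .
$$
The gradient flow $\dot\theta=-m\nabla L(\theta)$ is
$$
\dot w_i=\frac{a_i}{n}\sum_{k=1}^n r_k\mathbf 1(w_i^\top x_k>0)\,x_k,\qquad \dot a_i=\frac1n\sum_{k=1}^n r_k\sigma(w_i^\top x_k). \tag{1}
$$
A pair $(i,k)$ is *active* if $w_i^\top x_k>0$. As they do, we select the solution along which inactive pairs stay inactive. For orthogonal inputs, it consists of at most $mn+1$ arcs of polynomial differential equations. It exists for all times because the loss does not increase. The quantity in their conjecture is
$$
\mu_\infty=\lim_{t\to\infty}-\frac1t\log L(\theta(t)).
$$

For a sign $s\in\{+,-\}$, let $K_s=\{k: sy_k>0\}$. Let $S$ be the set of signs with $K_s\neq\emptyset$. We fix a constant $M\ge1$.

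**Assumption 1.** The inputs are pairwise orthogonal, all $\|x_k\|$ and $|y_k|$ lie in $[1/M,M]$, and $|K_s|\ge n/M$ for each $s\in S$.

The last condition holds with high probability when the labels are drawn independently from a fixed law, for a suitable $M$.

**Assumption 2.** The neurons are initialized i.i.d. as $a_i(0)=\alpha s_i\xi_i$ and $w_i(0)=\alpha\zeta_i\omega_i$, where:

- (a) $s_i$ is a uniform sign, $\omega_i$ is uniform on $\mathbb S^{d-1}$, and $s_i$, $\omega_i$, $(\xi_i,\zeta_i)$ are independent;
- (b) $0<\zeta_i\le\xi_i$, $\mathbb E\xi_i^8\le M$, and $\mathbb P(\xi_i\le z)\to0$ as $z\to0$, uniformly in $n$;
- (c) $\exp(-n^{1/5})\le\alpha\le1$.

For $\alpha=1$ this is the rotation invariant initialization with $|a_i(0)|\ge\|w_i(0)\|$ of Dana et al. (2025). We have made the independence explicit and replaced sub-Gaussianity by a moment bound.

### 3.1 Notations

All statements are for $n\to\infty$. The data, $d$, $m$, $\alpha$ and the law of $(\xi_i,\zeta_i)$ may depend on $n$. "With high probability" means with probability tending to $1$.

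We fix $\varepsilon\in(0,1)$. The letters $c$ and $C$, and the notation $O(\cdot)$, refer to positive constants that depend only on $M$, $\varepsilon$ and the uniform limit in Assumption 2(b). We write
$$
\Lambda=\log\frac{n^{1/4}}{\alpha},\qquad
\gamma_s=\Big(\frac1{2n}\sum_{k\in K_s}y_k^2\|x_k\|^2\Big)^{1/2},\qquad
B_s=\Big(\frac2n\sum_{k\in K_s}\frac{y_k^2}{\|x_k\|^2}\Big)^{1/2}.
$$

## 4 Logarithmic width and fast convergence

For $s\in S$, set $t_s=\sqrt n\,\Lambda/\gamma_s$, and let $t_\star=\max_{s\in S}t_s$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $m\ge(2+\varepsilon)\log_2n$, then with high probability:*

- *(i) $\theta(t)$ converges to an interpolator $\theta_\infty$, the limit $\mu_\infty$ exists, and*
$$\frac{c}{\sqrt n}\le\mu_\infty\le\frac{C}{\sqrt n};$$
- *(ii) $L(\theta(t))\le C\exp(-c(t-t_\star)/\sqrt n)$ for all $t\ge0$;*
- *(iii) for all $s\in S$, $k\in K_s$ and $h\ge0$,*
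$$
\begin{aligned}
|f_{\theta(t)}(x_k)|&\le C(e^{-ch}+n^{-1/3})&&\text{if } 0\le t\le t_s-h\sqrt n,\\
|f_{\theta(t)}(x_k)-y_k|&\le C(e^{-ch}+n^{-1/3})&&\text{if } t\ge t_s+h\sqrt n.
\end{aligned}
$$

*If instead $m\le(2-\varepsilon)\log_2n$, then with high probability the loss does not converge to $0$.*

Item (i) is the conjectured rate. It improves the previous lower bound by a factor $\sqrt n$ and the previous upper bound by a factor $\sqrt m$. The width may be arbitrarily large.

For $\alpha=1$, item (ii) shows that a loss $\eta<1$ is reached in time $O(\sqrt n\log(n/\eta))$, where the previous guarantee was $O(n\log(1/\eta))$. Item (iii) establishes, under random initialization, the abrupt transition that Dana et al. obtained for disjoint groups.

**Sketch of proof.** After rescaling, the network starts from weights of size $e^{-\Lambda}$. We distinguish three phases.

1. Activations whose label has the wrong sign disappear.
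2. While the outputs are small, a conservation law reduces each neuron to a scalar equation. Its growth rate depends on its activation pattern, but fluctuates by only about $n^{-1/2}$. Neurons of the same sign thus keep comparable amplitudes, which are asymptotically independent of their patterns.
3. When the outputs become macroscopic, almost all these neurons are restrictions of multiples of one virtual neuron to their own patterns. The curvature at the $k$-th point is then proportional to the share $q_k$ of the mass that is active on it.

A weighted coupon collector bound gives $\min_kq_k\ge c$. The total mass $\frac1m\sum_ia_i^2$ ends at order $\sqrt n$, so every point has curvature of order $\sqrt n/n$. ∎

## 5 Does the constant depend on the width?

Call the initialization *diffuse* if $(a_i(0),w_i(0)^\top x_1,\dots,w_i(0)^\top x_n)$ has a density. This holds if $(\xi_i,\zeta_i)$ has a density, or if $\xi_i$ has one and $d>n$. Define
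$$
\mu^\star=\min_{s\in S}\Big(B_s\min_{k\in K_s}\|x_k\|^2\Big).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with a diffuse initialization and $m\ge(2+\varepsilon)\log_2n$. With high probability:*

- *(i) $|\sqrt n\,\mu_\infty-\mu^\star|\le C\sqrt{(\log n)/m}+o(1)$;*
- *(ii) if all inputs have the same norm, then $\sqrt n\,\mu_\infty\le\mu^\star-c(\log n)/m+o(1)$.*

When $m/\log n\to\infty$, the constant is therefore a function of the data alone. For orthonormal inputs and balanced labels $\pm1$, we obtain $\mu_\infty=(1+o(1))/\sqrt n$.

Dana et al. describe their conjecture as a statement about the order of the rate, but display it as an equality $\mu_\infty=C_2/\sqrt n$. Theorem 2 settles this reading too. The equality holds asymptotically at superlogarithmic widths, while no single constant serves for all $m\ge C_1\log n$.

**Sketch of proof.** The smallest eigenvalue of the limiting tangent kernel is determined by the shares $q_k$. These concentrate at $1/2$, but at logarithmic width the smallest one stays away from $1/2$. It remains to exclude that the residual decays along a faster eigenvector. In polar coordinates for the residual, faster eigenvectors are unstable equilibria, so they attract a null set. Deactivations preserve this property when the flow is traced backwards. ∎

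## 6 Norm of the learned interpolator

The same analysis measures how far the limit is from having minimal norm.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $m\ge(2+\varepsilon)\log_2n$. With high probability,*
$$
\|\theta_\infty\|^2=(\sqrt2+o(1))\min\{\|\theta\|^2: L(\theta)=0\}.
$$

This includes exponential widths, at which the optimal activation patterns are present. In our range of $\alpha$, training ends before these rare neurons can take over, in contrast with the limit $\alpha\to0$ of Boursier et al. (2022).

**Sketch of proof.** A typical point is served by half of the mass of its sign, and a typical neuron serves half of the points of its sign. Together with the conservation law, this determines the total mass. ∎

## 7 Conclusion

On orthogonal data, feature learning raises the convergence rate from order $1/n$ to order $1/\sqrt n$, starting at the width threshold for interpolation. The width enters the leading constant through a weighted coupon collector problem.

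Our results are asymptotic, and we have not optimized the error terms. They do not cover sign classes with $o(n)$ points, initialization scales below $\exp(-n^{1/5})$, or weakly correlated inputs. In the last case inactive pairs can become active, so the coupons are no longer fixed at initialization.

# Appendix

## A Preliminaries

Throughout, $n$ is large and, unless stated otherwise, $m\ge(2+\varepsilon)\log_2n$. Note that $\frac14\log n\le\Lambda\le2n^{1/5}$, and that $c\le\gamma_s,B_s\le C$ for $s\in S$. We set
$$
G=\Lambda^{2/3},\qquad\delta=(\log n)^{-1/30},\qquad I_s=\{i:s_i=s\}.
$$
For $\phi\in\mathbb R^n$, let $\langle\phi\rangle=\frac1n\sum_k\phi_k$ and $\langle\phi\rangle_s=\frac1n\sum_{k\in K_s}\phi_k$. Products of vectors are taken coordinatewise. We write $\|\phi\|_n=\langle\phi^2\rangle^{1/2}$ and $\|\phi\|_s=\langle\phi^2\rangle_s^{1/2}$.

### A.1 Rescaled dynamics

Write $\ell_k=\|x_k\|$, $p_k=\ell_k|y_k|$, $\rho_k=\ell_kr_k$ and $f_k=f_\theta(x_k)$. Thus $\|p\|_s=\sqrt2\gamma_s$. Define
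$$
\tau=t/\sqrt n,\qquad b_i=n^{-1/4}s_ia_i,\qquad v_{ik}=n^{1/4}\sigma(w_i^\top x_k)/\ell_k .
$$
With primes denoting derivatives in $\tau$, orthogonality turns (1) into
$$
b_i'=s_i\langle\rho v_i\rangle,\qquad v_{ik}'=s_ib_i\rho_k\mathbf 1(v_{ik}>0),\qquad f_k=\frac{\ell_k}m\sum_is_ib_iv_{ik}. \tag{2}
$$
The initial values are $b_i(0)=e^{-\Lambda}\xi_i$ and $v_{ik}(0)=b_i(0)A_{ik}g_{ik}$, where
$$
A_{ik}=\mathbf 1(\omega_i^\top x_k>0),\qquad g_{ik}=\sqrt n\,\frac{\zeta_i}{\xi_i}\,\frac{|\omega_i^\top x_k|}{\ell_k},\qquad\|g_i\|_n\le1 .
$$
By (2), $b_i^2-\|v_i\|_n^2$ is constant, and it is non-negative initially. Hence $|b_i'|\le\|\rho\|_n|b_i|$, so $b_i$ stays positive, and
$$
\|v_i\|_n\le b_i\le b_i(0)\exp\int_0^\tau\|\rho\|_n . \tag{3}
$$
Differentiating $f_k$ gives
$$
r'=-Hr,\qquad H=\operatorname{diag}(\ell_k^2D_k)+\Gamma, \tag{4}
$$
where
$$
D_k=\frac1m\sum_ib_i^2\mathbf 1(v_{ik}>0),\qquad\Gamma_{kl}=\frac{\ell_k\ell_l}{mn}\sum_iv_{ik}v_{il}.
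$$
Since $\Gamma\succeq0$, the norm $\|r\|_n$ does not increase.

Let $\mathcal G$ be the $\sigma$-algebra generated by all $s_i$, $\xi_i$ and $g_{ik}$. Reflecting $\omega_i$ in $x_k^\perp$ preserves its law and these variables, and almost surely flips $A_{ik}$ alone. Therefore, **given $\mathcal G$, the $A_{ik}$ are independent fair coins.**

### A.2 Typical neurons and their amplitudes

For $z\ge0$, let
$$
\psi_{ik}(z)=\sigma(g_{ik}+s_i\ell_ky_kz)^2-g_{ik}^2,\qquad\Psi_i(z)=1+\tfrac12\langle\psi_i(z)\rangle .
$$
If $k\in K_{s_i}$, then $\psi_{ik}(z)=2g_{ik}p_kz+p_k^2z^2$. Otherwise $-g_{ik}^2\le\psi_{ik}\le0$, and $\psi_{ik}$ is $2g_{ik}p_k$-Lipschitz. By Cauchy–Schwarz, for $i\in I_s$,
$$
\tfrac12+\gamma_s^2z^2\le\Psi_i(z)\le(1+\gamma_sz)^2. \tag{5}
$$
Call neuron $i$ *typical* if
$$
\max_kg_{ik}\le G\quad\text{and}\quad|\langle(A_i-\tfrac12)\psi_i(z)\rangle|\le\frac{\Lambda}{\sqrt n}(1+z)^2\ \text{ for all }z\ge0. \tag{6}
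$$

Let $s\in S$ and $i\in I_s$, and define $\Phi_i(z)=\int_0^z\Psi_i^{-1/2}$. By (5),
$$0\le\Psi_i(z)^{-1/2}-(1+\gamma_sz)^{-1}\le C(1+z)^{-2}.$$
Integrating, we find a $\mathcal G$-measurable $\kappa_i\in[c,1]$ such that
$$
1+\gamma_sz\le e^{\gamma_s\Phi_i(z)}=\frac{1+\gamma_sz}{\kappa_i}\Big(1+O\Big(\frac1{1+z}\Big)\Big). \tag{7}
$$
We define the amplitudes $u_i$ for $i\in I_s$, and the shares $q_k$ for $k\in K_s$, by
$$
\nu_s^2=\frac1m\sum_{i\in I_s}\kappa_i^2\xi_i^2,\qquad u_i=\frac{\kappa_i\xi_i}{\nu_s},\qquad q_k=\frac1m\sum_{i\in I_s}u_i^2A_{ik}.
$$
The amplitudes are $\mathcal G$-measurable and satisfy $\frac1m\sum_{i\in I_s}u_i^2=1$.

**Lemma 1.** *There is a constant $\xi_0>0$ such that, with high probability:*

- *(a) $\frac1m\sum_{i\text{ atypical}}\xi_i^2\le\exp(-\Lambda^{5/4})$;*
- *(b) $\frac1m\sum_i\xi_i^4\le C$, and each set $J_s=\{i\in I_s:\xi_i\ge\xi_0\}$ has at least $\frac{1+\varepsilon/4}{2+\varepsilon}m$ elements, so that $c\le\nu_s\le C$ for $s\in S$;*
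- *(c) $\frac1m\sum_i\langle(A_i-\frac12)\phi\rangle^2\le\delta^{12}\|\phi\|_n^2$ for all $\phi\in\mathbb R^n$.*

*Proof.* (a) Condition on $s_i$, $\xi_i$ and $\zeta_i$. Since $d\ge n$, the spherical cap bound shows that the first condition in (6) fails with probability at most $2ne^{-G^2/2}$.

By the two cases for $\psi_{ik}$ above, $\psi_{ik}(z)/(1+z)^2$ is bounded by $C(1+g_{ik})$. It is also $C(1+g_{ik})$-Lipschitz as a function of $z/(1+z)\in[0,1)$. Apply Hoeffding's inequality, given $\mathcal G$, on a grid of mesh $1/n$ in this variable. As $\|g_i\|_n\le1$, the second condition fails with probability at most $Cne^{-c\Lambda^2}$.

The sum in (a) thus has expectation at most $\exp(-c\Lambda^{4/3})$, and Markov's inequality applies.

(b) Since $\frac{1+\varepsilon/4}{2+\varepsilon}<\frac12$, we can choose $\xi_0$ so that $\frac12\mathbb P(\xi_i\ge\xi_0)$ exceeds this ratio by a constant. Both bounds then follow from Chebyshev's inequality.

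(c) Let $\tilde A=(A_{ik}-\frac12)$. The best constant in (c) is $\|\tilde A\|_{\rm op}^2/(mn)$. Its square has expectation at most
$$
\frac{\mathbb E\operatorname{tr}[(\tilde A\tilde A^\top)^2]}{(mn)^2}\le\frac1{16}\Big(\frac1m+\frac1n\Big)=o(\delta^{24}).
$$
We conclude by Markov's inequality. ∎

On this event, (2) and (3) give $\|f(0)\|_n\le Ce^{-2\Lambda}$. Hence $r(0)\ne0$, and $\|r\|_n$, $\|\rho\|_n$ and $\|f\|_n$ are at most $C$ at all times. Moreover $v_{ik}\le\sqrt n\,b_i$, so (3) and Lemma 1(a) yield
$$
\int_0^\tau\|\rho\|_n\le\Lambda^{6/5}\quad\Longrightarrow\quad\frac1m\sum_{i\text{ atypical}}\big(b_i(\tau)^2+\max_kv_{ik}(\tau)^2\big)\le n^{-3}. \tag{8}
$$
The hypothesis of (8) holds in particular when $\tau\le C\Lambda$.

### A.3 A weighted coupon collector

**Lemma 2.** *With high probability:*

- *(a) $\min_kq_k\ge c$;*
- *(b) $\|q-\frac12\|_n=o(1)$ and $\max_k|q_k-\frac12|\le C\sqrt{(\log n)/m}$;*
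- *(c) $\min_{k\in K_s}q_k\le\frac12-c(\log n)/m$ for each $s\in S$.*

*Proof.* Condition on $\mathcal G$, within the event of Lemma 1(b). The $q_k$ are then independent with mean $1/2$. Also $\frac1m\sum_{i\in I_s}u_i^4\le C$, and $u_i\ge c$ on $J_s$.

(a) Let $h_2$ be the binary entropy. Choose $c'\in(0,\frac12)$ with $(1+\varepsilon/4)(1-h_2(c'))\ge1+\varepsilon/8$. For $k\in K_s$,
$$
\mathbb P\Big(\sum_{i\in J_s}A_{ik}\le c'|J_s|\Big)\le2^{-|J_s|(1-h_2(c'))}\le n^{-1-\varepsilon/8}.
$$
Outside this event, $q_k\ge c$. A union bound over $k$ concludes.

(b) The variance of $q_k$ is at most $C/m$, which gives the first claim. Hoeffding's inequality gives $\mathbb P(|q_k-\frac12|\ge z)\le2e^{-cmz^2}$, and a union bound gives the second.

(c) Choose $J\subseteq J_s$ with $|J|=\lfloor\frac12\log_2n\rfloor$. With probability at least $n^{-1/2}$, all $A_{ik}$ with $i\in J$ vanish. Independently, $\sum_{i\in I_s\setminus J}u_i^2(A_{ik}-\frac12)\le0$ with probability at least $1/2$, by symmetry. Together these events imply $q_k\le\frac12-c(\log n)/m$. With high probability they occur for one of the at least $n/M$ independent indices $k\in K_s$. ∎

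## B Proof of Theorem 1

We work on the events of Lemmas 1 and 2. Sections B.1 and B.2 are deterministic.

### B.1 Extinction and growth

Let
$$
e_s(\tau)=\sup_{\tilde\tau\le\tau}\ \max_{k\in K_s}\frac{|f_k(\tilde\tau)|}{|y_k|},
$$
with $e_s=0$ if $s\notin S$. For $s\in S$ and a constant $C_0>0$, define
$$
T_0=4M^2G,\qquad T_1^s=\frac{\Lambda+\log(\delta/\nu_s)}{\gamma_s},\qquad T_2^s=\frac\Lambda{\gamma_s}-C_0 .
$$
For large $n$ we have $T_0<T_1^s<T_2^s$. We omit the superscript when $s$ is fixed.

**Lemma 3.** *If $C_0$ is large enough, the following hold.*

- *(a) If $i$ is typical and $k\notin K_{s_i}$, then $v_{ik}=0$ from time $T_0$ on.*
- *(b) For $s\in S$ and $\tau\le T_2$, we have $e_s(\tau)\le Ce^{2(\gamma_s\tau-\Lambda)}+Cn^{-1/3}$. Moreover $e_s(T_2)\le\frac12$ and $\int_0^{T_2}e_s\le1$.*
- *(c) For $s\in S$, typical $i\in I_s$ and $k\in K_s$,*
$$
b_i(T_1)=\delta u_i(1+O(\delta^2)),\qquad v_{ik}(T_1)=\delta u_iA_{ik}\frac{p_k}{\gamma_s}(1+O(\delta^2)).
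$$

*Proof.* Consider first $\tau\le T_0$. As long as $|f_k|\le|y_k|/2$ for all $k$, equations (2), (3) and (6) give $b_i,v_{ik}\le b_i(0)e^{CG}$ for typical $i$. With (8), this yields
$$
\max_k|f_k|\le Ce^{-2\Lambda+CG}+Mn^{-3}\le n^{-1/3}. \tag{9}
$$
This bound holds at time $0$ without any hypothesis. By continuity, it holds on $[0,T_0]$.

For typical $i$, put $Z_i(\tau)=\int_0^\tau b_i/b_i(0)$. As long as $r_k$ has kept the sign of $y_k$, integrating (2) gives
$$
\frac{v_{ik}}{b_i(0)}=A_{ik}\,\sigma(g_{ik}+s_i\ell_ky_kZ_{ik}),\qquad Z_{ik}=\int_0^\tau\frac{b_i\,r_k}{b_i(0)\,y_k}. \tag{10}
$$
For $k\in K_s$ we have $|Z_{ik}-Z_i|\le e_sZ_i$. The conservation of $b_i^2-\|v_i\|_n^2$ becomes
$$
(Z_i')^2=1+\frac1n\sum_kA_{ik}\psi_{ik}(Z_{ik}).
$$
The derivative of $\psi_{ik}$ at $z$ is at most $C(1+g_{ik})(1+z)$ in absolute value. Using (6), (9) and $\Lambda/\sqrt n\le2n^{-3/10}$, we obtain on $[0,T_0]$
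$$
(Z_i')^2=\Psi_i(Z_i)+O(e_{s_i}+n^{-3/10})(1+Z_i)^2. \tag{11}
$$

(a) While $\tau\le T_0$ and $Z_i\le2M^2G$, the error in (11) is $O(n^{-3/10}G^2)=o(1)$. By (5), $Z_i'\ge1/2$ during that time. Hence $Z_i(T_0)\ge2M^2G$. Since $p_k\ge M^{-2}$, it follows that $p_kZ_{ik}(T_0)\ge G\ge g_{ik}$. By (10), $v_{ik}(T_0)=0$ when $k\notin K_{s_i}$, and this persists.

(b) Fix $s\in S$ and a typical $i\in I_s$. After $T_0$, each $k\notin K_s$ contributes $-A_{ik}g_{ik}^2=A_{ik}\psi_{ik}(Z_i)$ to the sum in the conservation law. Thus (11) remains valid as long as $e_s\le1/2$, whatever happens in the other class.

Since $\Psi_i(z)\ge c(1+z)^2$, there is a constant $c_0\le1/2$ such that, while $e_s\le c_0$,
$$
\frac{d}{d\tau}\Phi_i(Z_i)=1+O(e_s+n^{-3/10}). \tag{12}
$$
Suppose that $T_0\le\tau\le T_2$, $e_s(\tau)\le c_0$ and $\int_0^\tau e_s\le1$. As $T_2n^{-3/10}=O(n^{-1/10})$, equations (7) and (12) give $1+Z_i\le Ce^{\gamma_s\tau}$. Since $g_{ik}\le G\le Z_i$, equations (10) and (11) give $b_i,v_{ik}\le Cb_i(0)e^{\gamma_s\tau}$. Combining this with (a), (8) and (9),
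$$
e_s(\tau)\le Ce^{2(\gamma_s\tau-\Lambda)}+Cn^{-1/3},
$$
where $C$ does not depend on $C_0$. For large $C_0$, this implies $e_s(\tau)\le c_0/2$ and $\int_0^\tau e_s\le1/2$. By continuity, the hypotheses hold up to $T_2$.

(c) By (b), both $e_s(T_1)$ and $\int_0^{T_1}(e_s+n^{-3/10})$ are $O(\delta^2)$. Hence $\Phi_i(Z_i(T_1))=T_1+O(\delta^2)$. By (7), $Z_i(T_1)\ge c\delta e^\Lambda$, so $G/Z_i(T_1)=O(\delta^2)$. Applying (7) again,
$$
\gamma_sb_i(0)Z_i(T_1)=\kappa_i\xi_ie^{\gamma_sT_1-\Lambda}(1+O(\delta^2))=\delta u_i(1+O(\delta^2)).
$$
The claim for $b_i=b_i(0)Z_i'$ follows from (5) and (11). The claim for $v_{ik}$ follows from (10). ∎

### B.2 Merging into a virtual neuron

For each $s\in S$, define $\beta=\beta_s$ and $(V_k)_{k\in K_s}$ on $[T_1,\infty)$ by the linear system
$$
\beta'=\tfrac s2\langle\rho V\rangle_s,\qquad V_k'=s\rho_k\beta,\qquad\beta(T_1)=\delta,\qquad V_k(T_1)=\delta p_k/\gamma_s. \tag{13}
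$$
It is driven by the residuals of the actual network. The identity
$$
\beta^2=\tfrac12\|V\|_s^2 \tag{14}
$$
holds at $T_1$ and is preserved.

On $[T_1,T_2]$, the coefficients $s\rho_k$ are positive and lie between $(1-e_s)p_k$ and $(1+e_s)p_k$. By comparison of linear systems with non-negative coefficients, $(\beta,V)$ lies coordinatewise between the two solutions
$$\delta\,(1,p/\gamma_s)\exp\Big(\gamma_s\int_{T_1}^\tau(1\pm e_s)\Big).$$
Since $\gamma_s(T_2-T_1)=\log(1/\delta)+O(1)$, Lemma 3(b) gives
$$
c\delta\le\beta,V_k\le C\ \text{ on }[T_1,T_2],\qquad V_k(T_2)\ge c. \tag{15}
$$

**Lemma 4.** *Uniformly over $s\in S$, $k\in K_s$ and $\tau\ge T_2^s$:*

- *(a) $c\le\beta_s,V_k\le C$;*
- *(b) $sf_k=\ell_kq_k\beta_sV_k+o(1)$ and $D_k=q_k\beta_s^2+o(1)$;*
- *(c) $\frac1m\sum_iv_{ik}^2=q_kV_k^2+o(1)$ and $\frac1m\sum_{i\in I_s}b_i^2=\beta_s^2+o(1)$;*
- *(d) $|r_k|\le Ce^{-c(\tau-T_2^s)}+Cn^{-2}$.*

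*Proof.* Let $R$ and $c_1$ be positive constants, chosen below. Call a finite time $\bar\tau$ *admissible* if, for each $s\in S$ with $T_2^s\le\bar\tau$,
$$
\int_{T_2^s}^{\bar\tau}\max_{k\in K_s}|\rho_k|\le R,\qquad\min_{k\in K_s}V_k\ge c_1\ \text{ on }[T_2^s,\bar\tau]. \tag{16}
$$
We prove the lemma up to any admissible time, and show that both inequalities in (16) are then strict. By continuity, every time is admissible.

Fix an admissible $\bar\tau$ and a sign $s$ with $T_2^s\le\bar\tau$. Constants that may depend on $R$ are written $C_R$.

*Step 1: a priori bounds.* We have $\int_0^{\bar\tau}\|\rho\|_n\le C\Lambda+2R\le\Lambda^{6/5}$, so (8) applies. Lemma 3(b) gives $\int_{T_1}^{T_2}\|\rho\|_s\le\sqrt2\gamma_s(T_2-T_1+1)$. With (16),
$$
\exp\int_{T_1}^{\bar\tau}\|\rho\|_s\le C_R\delta^{-\sqrt2},\qquad\int_{T_1}^{\bar\tau}\max_{k\in K_s}|\rho_k|\le C_R\log\frac1\delta. \tag{17}
$$
From (13)–(16) we also get $0<\beta\le C_R$ and $c\delta\le V_k\le C_R$ on $[T_1,\bar\tau]$.

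*Step 2: most neurons follow the virtual one.* For $i\in I_s$, let
$$
\eta_i=\int_{T_1}^{\bar\tau}\big|\langle(A_i-\tfrac12)\rho V\rangle_s\big| .
$$
Lemma 1(c) holds for all vectors simultaneously. It therefore applies to $\rho V$, extended by zero outside $K_s$. By Cauchy–Schwarz, Lemma 1(b) and (17),
$$
\frac1m\sum_{i\in I_s}u_i^2\eta_i\le C_R\delta^6\log\frac1\delta .
$$
Call a typical $i\in I_s$ *good* if $\eta_i\le\delta^3$, and *bad* otherwise. Then $\frac1m\sum_{i\text{ bad}}u_i^2\le\delta^2$.

Let $i$ be good. Put $\Delta_0=b_i/u_i-\beta$, and $\Delta_k=v_{ik}/u_i-A_{ik}V_k$ for $k\in K_s$. These are all $O(\delta^3)$ at $T_1$, by Lemma 3(c). Until a further pair of neuron $i$ deactivates,
$$
\Delta_0'=s\langle\rho\Delta\rangle_s+s\langle(A_i-\tfrac12)\rho V\rangle_s,\qquad\Delta_k'=sA_{ik}\rho_k\Delta_0 .
$$
For the norm $(\Delta_0^2+\|\Delta\|_s^2)^{1/2}$, the linear part has operator norm at most $\|\rho\|_s$. Grönwall's inequality and (17) give $|\Delta_0|\le C_R\delta^{3-\sqrt2}$. Integrating the second equation, we obtain
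$$
|\Delta_0|,\ |\Delta_k|\le C_R\delta^{3-\sqrt2}\log\frac1\delta\le\delta^{3/2}. \tag{18}
$$
Since $V_k\ge c\delta>\delta^{3/2}$, no such deactivation occurs. Hence (18) holds on $[T_1,\bar\tau]$.

If $i$ is bad, Lemma 3(a) still gives $|b_i'|\le\|\rho\|_sb_i$. By Lemma 3(c) and (17),
$$
b_i,\ v_{ik}\le C_Ru_i\delta^{1-\sqrt2}\log\frac1\delta\le u_i\delta^{-1/2}.
$$
Bad neurons therefore contribute $O(\delta)$ to each quantity in (b) and (c). Atypical neurons contribute $O(n^{-3})$ by (8). Typical neurons of the opposite sign are inactive on $K_s$. Finally, $\frac1m\sum_{i\text{ good}}u_i^2=1-o(1)$. Summing over the good neurons and using (18) proves (b) and (c) up to $\bar\tau$, with errors that do not depend on $\bar\tau$.

*Step 3: bounds on the virtual neuron.* From here on, $c$ and $C$ do not depend on $R$, since $n$ can be taken large once $R$ and $c_1$ are fixed.

By (b), Lemma 2(a) and $\|f\|_n\le C$, we have $\beta\|V\|_s\le C$. By (14), $\beta\le C_1$ for a constant $C_1$ that does not depend on $c_1$ either. Choose $c_1$ so that $2c_1MC_1\le1/(2M)$ and, using (15), $V_k(T_2)\ge2c_1$.

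Whenever $V_k\le2c_1$, item (b) gives $sr_k>0$, so $V_k'>0$. Hence $V_k\ge2c_1$ on $[T_2,\bar\tau]$, and the second inequality in (16) is strict. By (14), $\beta\ge c$.

Likewise, whenever $V_k$ exceeds a large enough constant, (b) gives $sr_k<0$, so $V_k'<0$. Together with (15), this proves (a).

*Step 4: decay of the residuals.* On $[T_2,\bar\tau]$, items (a)–(c) give $D_k\ge c$ and $|\Gamma_{kl}|\le C/n$ for $k,l\in K_s$. If $k\in K_s$ and $l\notin K_s$, only atypical neurons contribute to $\Gamma_{kl}$, so $|\Gamma_{kl}|\le M^2n^{-4}$. The block of $\Gamma$ indexed by $K_s$ is positive semidefinite. Thus (4) gives, almost everywhere,
$$
\frac{d}{d\tau}\|r\|_s\le-c\|r\|_s+n^{-2}\|r\|_n,\qquad
\frac{d}{d\tau}|r_k|\le-c|r_k|+C\|r\|_s+n^{-2}\|r\|_n .
$$
The residuals on $K_s$ are bounded at $T_2$. Solving the first inequality and then the second, with a smaller $c$,
$$
\max_{k\in K_s}|r_k(\tau)|\le Ce^{-c(\tau-T_2)}+Cn^{-2}\int_{T_2}^\tau e^{-c(\tau-\tilde\tau)}\|r(\tilde\tau)\|_n\,d\tilde\tau .
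$$
This proves (d). It also bounds the integral in (16) by $C+Cn^{-2}\Lambda^{6/5}\le C_2$, where $C_2$ does not depend on $R$. Taking $R=2C_2$ makes the first inequality in (16) strict. ∎

### B.3 Conclusion of the proof

We use the following case of the theorem of Levinson (1948). *If $H_\infty$ is symmetric and $\int^\infty\|H-H_\infty\|<\infty$, then $r'=-Hr$ has a basis of solutions $e^{-\lambda_j\tau}(\phi_j+o(1))$ as $\tau\to\infty$, where $(\lambda_j,\phi_j)$ is an eigenbasis of $H_\infty$.* In particular, for each non-zero solution there is an eigenvalue $\lambda$ such that $e^{\lambda\tau}r(\tau)$ converges to an eigenvector for $\lambda$.

For $\tau\ge\max_sT_2^s$, Lemmas 2(a) and 4 give $c\le D_k\le C$ and $\operatorname{tr}\Gamma\le C$. Hence $cI\preceq H\preceq CI$, which proves (ii).

By (2) and (3), the parameters then converge exponentially fast to an interpolator. The set of active pairs is eventually constant, so $H$ converges exponentially fast to a matrix $H_\infty$ with spectrum in $[c,C]$. Since $r(0)\ne0$ and (4) is linear, $r$ never vanishes. Levinson's theorem gives
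$$
\sqrt n\,\mu_\infty=2\lambda\quad\text{for some eigenvalue $\lambda$ of }H_\infty. \tag{19}
$$
This proves (i).

Item (iii) follows from Lemmas 3(b) and 4(d), because $T_2^s=t_s/\sqrt n-C_0$. On the interval $[T_2^s,T_2^s+C_0]$ we only use that the residuals are bounded.

Finally, suppose that $m\le(2-\varepsilon)\log_2n$, and fix $s\in S$. With high probability, $|I_s|\le(1-\varepsilon/4)\log_2n$. Given this, the probability that every $k\in K_s$ has $A_{ik}=1$ for some $i\in I_s$ is at most
$$(1-n^{-1+\varepsilon/4})^{n/M}=o(1).$$
At a point with no such neuron, $sf_k\le0$ at all times, since the $b_i$ stay positive and inactive pairs stay inactive. Hence $L\ge1/(2nM^2)$ throughout training. ∎

## C Proof of Theorem 2

We first show that the eigenvalue in (19) is almost surely the smallest. We use a standard consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7), obtained by a countable covering as in Panageas and Piliouras (2017). *For a smooth vector field, the points whose orbit converges to an equilibrium with an eigenvalue of positive real part form a Lebesgue null set.*

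Fix the signs $s_i$. For $\Omega\subseteq[m]\times[n]$, a *state with active set $\Omega$* is a point $(b,v)\in\mathbb R^m\times(0,\infty)^\Omega$, the other $v_{ik}$ being zero. Call a trajectory *exceptional* if it converges exponentially fast, with $r\to0$ and $H\to H_\infty\succ0$, but $-\tau^{-1}\log\|r\|$ does not tend to $\lambda_{\min}(H_\infty)$.

**Lemma 5.** *For every $\Omega$, the states with active set $\Omega$ whose trajectory under (2) is exceptional form a null set $E_\Omega\subseteq\mathbb R^{m+|\Omega|}$.*

*Proof.* Let $X_\Omega$ be the polynomial vector field on $\mathbb R^{m+|\Omega|}$ obtained from (2) by replacing the indicator with $\mathbf 1((i,k)\in\Omega)$. Define $H$ accordingly. We first show that the points with an exceptional $X_\Omega$-orbit form a null set.

The field has the form $X_\Omega=Pr$ for a polynomial matrix $P$, and the Jacobian $J$ of $r$ satisfies $JP=-H$. So $J$ is surjective wherever $H\succ0$. The set $\{r=0,\ H\succ0\}$ is thus a null submanifold. It is covered by countably many charts with coordinates $(r,\chi)$, in which
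$$
r'=-Hr,\qquad\chi'=Qr
$$
for a smooth matrix $Q$. Write $r=\varrho\varphi$ with $\varphi\in\mathbb S^{n-1}$. Then
$$
\varrho'=-\varrho\,\varphi^\top H\varphi,\qquad\varphi'=-H\varphi+(\varphi^\top H\varphi)\varphi,\qquad\chi'=\varrho\,Q\varphi,
$$
and this system extends smoothly across $\varrho=0$.

Consider an exceptional orbit with $r\ne0$. It eventually stays in one chart. By Levinson's theorem, it converges there to an equilibrium $(0,\varphi_\infty,\chi_\infty)$, where $H_\infty\varphi_\infty=\lambda\varphi_\infty$ and $\lambda>\lambda_{\min}(H_\infty)$. The sphere $\{\varrho=0,\ \chi=\chi_\infty\}$ is invariant. The linearization along it has the positive eigenvalue $\lambda-\lambda_{\min}(H_\infty)$.

The tails of such orbits therefore lie in a null set. Taking its preimages under the flow at integer times proves the claim for $X_\Omega$.

We now use induction on $|\Omega|$. A trajectory from $E_\Omega$ either keeps its active set, a case just treated, or follows $X_\Omega$ until it reaches $E_{\Omega'}$ for some $\Omega'\subsetneq\Omega$. The set $E_{\Omega'}$ lies in a coordinate hyperplane $F$ of $\mathbb R^{m+|\Omega|}$. It is null in $F$, by induction if $|\Omega'|=|\Omega|-1$ and by dimension otherwise.

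The backward flow of $X_\Omega$ is a smooth map from an open subset of $F\times\mathbb R$ to $\mathbb R^{m+|\Omega|}$. These spaces have the same dimension, so the image of the null set $E_{\Omega'}\times\mathbb R$ is null. A finite union over $\Omega'$ completes the induction. ∎

For a diffuse initialization, the initial state has a density given the signs and the active set. Lemma 5 and (19) then give $\sqrt n\,\mu_\infty=2\lambda_{\min}(H_\infty)$ with high probability.

It remains to evaluate this eigenvalue. Letting $\tau\to\infty$ in Lemma 4(b) gives $\beta_sV_k=|y_k|/(\ell_kq_k)+o(1)$ at the limit. By (14) and Lemma 2(a,b),
$$
\beta_s(\infty)^4=\frac12\Big\langle\frac{y^2}{\ell^2q^2}\Big\rangle_s+o(1)=B_s^2+o(1). \tag{20}
$$
Since $\Gamma\succeq0$ and $\Gamma_{kk}\le C/n$, we have $\lambda_{\min}(H_\infty)=\min_k\ell_k^2D_k(\infty)+O(1/n)$. Lemma 4(b) and (20) now yield
$$
\sqrt n\,\mu_\infty=2\min_{s\in S}\Big(B_s\min_{k\in K_s}\ell_k^2q_k\Big)+o(1).
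$$
Item (i) follows from Lemma 2(b), and item (ii) from Lemma 2(c). ∎

## D Proof of Theorem 3

Equation (20) does not require a diffuse initialization. Typical neurons with $s_i\notin S$ have $v_i=0$ after $T_0$, so $b_i\le b_i(0)$ from then on by the conservation law. Together with (8), Lemma 4(c) and (20), this gives
$$
\frac1m\sum_ia_i(\infty)^2=\sqrt n\Big(\sum_{s\in S}B_s+o(1)\Big).
$$
The flow (1) conserves $a_i^2-\|w_i\|^2$, whose average is $O(1)$ by Lemma 1(b). Hence $\|\theta_\infty\|^2/(2m)$ has the same asymptotic value.

The minimal norm is known (Boursier et al., 2022), and we recall the short argument. For any interpolator and $k\in K_s$,
$$
\frac{|y_k|}{\ell_k}\le\frac1m\sum_{i:\,sa_i>0}|a_i|\,\frac{\sigma(w_i^\top x_k)}{\ell_k}.
$$
Take Euclidean norms over $k\in K_s$ and apply Bessel's inequality. Then
$$
\sqrt{n/2}\,B_s\le\frac1m\sum_{i:\,sa_i>0}|a_i|\|w_i\|\le\frac1{2m}\sum_{i:\,sa_i>0}(a_i^2+\|w_i\|^2).
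$$
Equality is attained by one balanced neuron per sign, in the direction $\sum_{k\in K_s}|y_k|x_k/\ell_k^2$. The minimum of $\|\theta\|^2/(2m)$ over interpolators is therefore $\sqrt{n/2}\sum_{s\in S}B_s$, and the ratio tends to $\sqrt2$. ∎
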